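# Which alignment scores are likelihood ratios? Couplings of Poisson Galton–Watson trees that commute with the noise, and their thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio used to align sparse correlated Erdős–Rényi graphs is the kernel of a noise operator on Poisson Galton–Watson trees. Its eigenvalues are exponentially degenerate. Fast approximations have been obtained by keeping a part of each eigenspace, but they take negative values. We determine all the modifications within the eigenspaces that are still likelihood ratios, that is, all the couplings of two such trees that commute with the noise. At every mean degree these couplings are forced to be diagonal in the basis of tree polynomials, and their eigenvalues $w_\gamma$ are the survival probabilities of a killed Markov chain indexed by the tree $\gamma$. When $w_\gamma$ does not depend on the position of the root, one-sided detection on trees is governed by the growth rate $\rho$ of $\sum_{|\gamma|=k}w_\gamma^2$: it is impossible if $\rho<1$, and possible at large degree if $\rho>1$. In this class the usual model is the unique minimizer of $\rho$ at given mean correlation, so Otter's threshold $\sqrt\alpha$ is the worst case. For each $s>\sqrt\alpha$ and large constant degree, a single near-quadratic algorithm then partially aligns Erdős–Rényi graphs whose edge correlations are arbitrary unknown numbers in $[0,1]$ with average at least $s$.

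## I. Introduction

To align two graphs is to identify their vertices using only the way in which they are connected. The standard benchmark is the correlated Erdős–Rényi (ER) ensemble. It produces two graphs with $n$ vertices and average degree $\lambda$, each edge of one being present in the other with probability $s$, and it hides the labels of the second graph with a random permutation. When $\lambda$ is fixed the goal is partial recovery, which means matching a positive fraction of the vertices.

The message-passing algorithms of [1,2] do this by testing whether the neighborhoods of two vertices are independent or correlated Galton–Watson trees. A suitable test exists for $s>\sqrt\alpha$ and large $\lambda$, and none exists for $s\le\sqrt\alpha$ [3], where $\alpha\approx0.338$ is Otter's constant [4]. The same threshold is reached by counting subtrees [5], and in near-quadratic time for slowly diverging degrees [6]. An asymmetric version is treated in [7].

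The analysis of [3] rests on a diagonalization of the likelihood ratio of two trees of depth $d$,

$$L^{(d)}(T,T')=\sum_{\gamma}s^{|\gamma|-1}g_\gamma(T)g_\gamma(T'),\tag{1}$$

where the $g_\gamma$ are orthogonal polynomials indexed by the rooted trees of depth at most $d$. Muratori and Semerjian [8] obtained faster algorithms by keeping only the trees with at most $m$ offspring per vertex. They observed that the resulting score can be negative, and they showed that it remains a martingale under general changes of the weights.

The eigenvalue in (1) depends only on the size of $\gamma$, so it is shared by exponentially many eigenvectors. The truncation of [8] is thus one choice among a continuum. One could keep any subspace of each eigenspace, or apply any matrix to it. We ask which of these scores are still likelihood ratios. Each of those is the optimal score of some model of correlation, so we also ask where its threshold lies. We obtain three answers.

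1. For every $\lambda>0$, positivity forbids any mixing of different trees of the same size. The surviving scores are diagonal, and they are exactly the likelihood ratios of models in which the common vertices carry hidden types (Theorem 1).
2. If the weights do not depend on the position of the root, the detection threshold on trees at large $\lambda$ is given by a weighted enumeration of trees. At given mean correlation, the usual model is the only one that minimizes the corresponding growth rate (Theorem 2).
3. For ER graphs of large constant degree with edge-dependent correlations in $[0,1]$, an average correlation bounded above $\sqrt\alpha$ by a fixed margin suffices for efficient partial recovery. For some correlation profiles an arbitrarily small average suffices (Theorem 3 and Sec. IV C).

At depth one there is no degeneracy, and our question is the classical Lancaster problem for the Poisson law. The closest earlier work is that of Griffiths [9], who solved this problem for finite Poisson vectors, for kernels that are diagonal in a basis built from a hypergroup. We borrow from it the idea of sending the number of Poisson points to infinity. Diagonality is a hypothesis there, whereas here it is the main conclusion. The couplings we find are iterated mixtures of Poisson joinings [10], and their types are the iterated degree measures of graphon theory [11]. The inequality behind the extremality statement is Sidorenko's inequality for trees [12], in the refined form of [13]. Edge-dependent correlations were studied from a statistical viewpoint in [14], and the efficient algorithm of [15] handles them when they are all close to one. Our tests adapt the amplification argument of [3] and the dangling trees of [1,2].

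Section II defines the scores. Section III gives their classification, and Sec. IV their thresholds on trees and graphs. Section V lists open problems. The longer proofs are in Appendices A and B.

## II. Scores for the graph alignment problem

### A. Basic definitions

Let $\chi$ be the set of finite unlabeled rooted trees, $\chi_d$ the subset of those of depth at most $d$, and $\bullet$ the tree with one vertex. The size $|\gamma|$ is the number of vertices. The number $A_k$ of trees of size $k$ satisfies $A_k\le4^k$ and $A_k^{1/k}\to1/\alpha$ [4].

A tree $\gamma$ is described by the numbers $\gamma_\beta$ of children of its root that carry the subtree $\beta$. We write

$$\deg\gamma=\sum_\beta\gamma_\beta,\qquad \gamma!=\prod_\beta\gamma_\beta!,\qquad z^\gamma=\prod_\beta z_\beta^{\gamma_\beta}.$$

Trees are thus in bijection with the monomials in the variables $(z_\beta)_{\beta\in\chi}$, and $|\gamma|-1=\sum_\beta\gamma_\beta|\beta|$. The tree $\beta+\gamma$ is obtained by merging the two roots. The tree $[\gamma]$ has a root with a single child, which carries $\gamma$.

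Fix $\lambda>0$, and let $\mathbb P_0$ be the law of the possibly infinite Galton–Watson tree with Poisson($\lambda$) offspring. The subtrees $T_1,\dots,T_l$ at the root of such a tree $N$ form a Poisson process of intensity $\lambda\mathbb P_0$. For $T\in\chi_d$ let $\mathbf 1_T$ indicate that the first $d$ generations equal $T$, and let $p(T)$ be the probability of this event. We work in $\mathcal H=L^2(\mathbb P_0)$, and extend its scalar product bilinearly to complex functions.

### B. The likelihood ratio and its eigenvectors

For $f\in\mathcal H$ put

$$\mathcal E_f(N)=e^{-\sqrt\lambda\,\mathbb E_0[f]}\prod_{i=1}^l\Big(1+\frac{f(T_i)}{\sqrt\lambda}\Big).$$

The tree polynomials are defined by induction on the depth, starting from $g_\bullet=1$, through the identity

$$\mathcal E_f=\sum_{\gamma}\frac{f^\gamma}{\sqrt{\gamma!}}\,g_\gamma\qquad\text{for finite sums } f=\sum_\beta f_\beta\, g_\beta .\tag{2}$$

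We use the following facts from [3, Theorem 4] and [8, Appendix A]. The $g_\gamma$ with $\gamma\in\chi_d$ form an orthonormal basis of the square-integrable functions of the first $d$ generations, and (1) holds with the sum over $\chi_d$. Hence $(g_\gamma)_{\gamma\in\chi}$ is an orthonormal basis of $\mathcal H$, and we write $f_\beta=\langle f,g_\beta\rangle$ for all $f$. Each $g_\gamma$ is bounded by a polynomial in the size of finitely many generations, so all its moments are finite.

The exponential formula for Poisson processes gives $\langle\mathcal E_f,\mathcal E_{f'}\rangle=e^{\langle f,f'\rangle}$. The right side of (2) has the same scalar products. Both sides are therefore continuous in $f$, and (2) holds for all real or complex square-integrable $f$. The part of (2) with $\deg\gamma=r$ has norm $\|f\|^r/\sqrt{r!}$.

Let $\mathcal H_k$ be the span of the $g_\gamma$ with $|\gamma|=k$. We call the projection $f_{(k)}$ of $f$ on $\mathcal H_k$ its $k$-th *block*. The *noise operator* $D_s$ multiplies the $k$-th block by $s^{k-1}$, and (1) is its kernel. Its eigenspace $\mathcal H_k$ has dimension $A_k$.

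### C. A family of scores

Let $M$ be a bounded operator on $\mathcal H$ that preserves every $\mathcal H_k$ and satisfies $M1=1$. Write $M_{\beta\gamma}=\langle g_\beta,Mg_\gamma\rangle$. Its score is

$$L_M^{(d)}(T,T')=\frac{\langle\mathbf 1_T,M\mathbf 1_{T'}\rangle}{p(T)p(T')}=\sum_{k\ge1}\ \sum_{\substack{\beta,\gamma\in\chi_d\\|\beta|=|\gamma|=k}}M_{\beta\gamma}\,g_\beta(T)g_\gamma(T').\tag{3}$$

This family contains (1) and the truncations of [8]. We call $M$ **admissible** if $L_M^{(d)}\ge0$ for all $d$. By density, this means that $M$ maps non-negative functions to non-negative functions.

If $M$ is admissible, the numbers $\langle\mathbf 1_T,M\mathbf 1_{T'}\rangle$ are consistent probability laws on the sets $\chi_d^2$. They define a coupling $Q$ of two trees of law $\mathbb P_0$, with likelihood ratio (3), such that

$$\mathbb E_Q[f(N)f'(N')]=\langle f,Mf'\rangle.\tag{4}$$

In particular $\|M\|\le1$, and $M^*$ is admissible too. Conversely, every coupling defines an operator through (4). This operator is admissible exactly when it commutes with $D_s$ for one, and hence every, $s\in(0,1)$.

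### D. Couplings with hidden types

Let $\nu$ be a probability measure on a measurable space $X$ of types. Let $K$ be a sub-Markov kernel on $X$, so that $\kappa(x)=K(x,X)\le1$. We define a law $Q_x$ on pairs of trees recursively.

- The two roots receive common children, whose types form a Poisson process of intensity $\lambda K(x,\cdot)$. A common child of type $z$ carries an independent pair of subtrees of law $Q_z$.
- Each root also receives an independent Poisson number of private children, with mean $\lambda(1-\kappa(x))$. These carry independent trees of law $\mathbb P_0$.

The types are then erased. By induction on the depth, both marginals of $Q_x$ are $\mathbb P_0$. We put $Q=\int Q_x\,\nu(dx)$, and

$$h_\bullet=1,\qquad h_\gamma=\prod_\beta(Kh_\beta)^{\gamma_\beta},\qquad w_\gamma=\int h_\gamma\,d\nu.\tag{5}$$

If the chain $K$ is run down the edges of $\gamma$ from a root of law $\nu$, then $w_\gamma$ is the probability that it is never killed. The usual model has a single type, with $\kappa=s$.

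## III. The non-negative scores

### A. The classification

**Theorem 1.** *Let $\lambda>0$. An operator $M$ is admissible if and only if $Mg_\gamma=w_\gamma g_\gamma$ for all $\gamma$, with weights of the form (5). Its coupling is then the one of Sec. II D. One can take $X$ compact and metrizable, with the $h_\gamma$ spanning a dense subspace of $C(X)$.*

Thus all couplings that commute with the noise are symmetric in the two trees, and their operators commute with each other. The set of admissible weights does not depend on $\lambda$.

The analogous statement is false in the Gaussian limit $\lambda\to\infty$ of [3,8]. There a tree becomes a family of independent Gaussian variables $y_\beta$, on which the noise acts with correlation $s^{|\beta|}$. Any rotation among the variables of a given size preserves the law and commutes with the noise. By Theorem 1, no such symmetry exists at finite $\lambda$.

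*Proof of sufficiency.* We show by induction on $d$ that $\mathbb E_x[g_\beta(N)g_\gamma(N')]=\delta_{\beta\gamma}h_\gamma(x)$ for $\beta,\gamma\in\chi_d$, where $\mathbb E_x$ refers to $Q_x$. Let $f,f'$ be finite combinations of the $g_\beta$ with $\beta\in\chi_d$. In the exponential formula the terms linear in $f$ or $f'$ cancel the prefactors of $\mathcal E_f$ and $\mathcal E_{f'}$. What remains is

$$\mathbb E_x[\mathcal E_f(N)\mathcal E_{f'}(N')]=\exp\int K(x,dz)\,\mathbb E_z[f(T)f'(T')]=\exp\sum_\beta f_\beta f'_\beta\,Kh_\beta(x)=\sum_\gamma\frac{f^\gamma f'^\gamma}{\gamma!}h_\gamma(x).$$

Comparing coefficients with (2) gives the claim at depth $d+1$. ∎

Necessity is proved in Appendix A. We first show that $M$ conserves the degree of the root of $\gamma$. We can then give the first tree a very large number of subtrees, drawn with a density $\phi$, and the subtrees of the second tree respond with a random density $\phi'$. This response has two properties. Each block of $\phi'$ depends in law only on the same block of $\phi$. Yet, for a rich class of densities, the blocks of large size determine those of small size. Together these properties force $\phi'$ to be the image of $\phi$ under a random linear operator. That operator is again a multiple of an admissible one, and an induction concludes the proof.

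### B. Consequences for truncations

**Corollary.** *Admissible weights satisfy $w_\beta\ge w_\gamma^{|\beta|}$ whenever the depth of $\beta$ is at most that of $\gamma$. Consequently, let $0<s<1$, and restrict (1) to arbitrary subspaces $V_k\subset\mathcal H_k$, with $V_1=\mathcal H_1$. The result is non-negative at all depths if and only if the retained space is spanned by all the $g_\gamma$ of depth at most $d$, for some $d\le\infty$.*

*Proof.* Induction gives $h_\gamma\le K^d1$ if $\gamma$ has depth at least $d$. It also gives $h_\beta\ge(K^d1)^{|\beta|}$ if $\beta\in\chi_d$, because $K(f^j)\ge(Kf)^j$ for $f\ge0$ and $j\ge1$. Jensen's inequality for $\nu$ yields the first claim. The support of $w$ is therefore $\chi$ or one of the $\chi_d$, and by Theorem 1 the retained space is spanned by the corresponding $g_\gamma$. Conversely, truncating the depth at $d$ gives the scores $L^{(\min(d,d'))}\ge0$. ∎

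## IV. Detection thresholds and graph alignment

### A. The threshold on trees

We call $w$ *root-invariant* if $w_\gamma$ depends only on the unrooted tree underlying $\gamma$. This holds for the graph ensembles of Sec. IV B. We call $(\nu,K)$ *reversible* if the measure $\mathfrak m(dx,dz)=\nu(dx)K(x,dz)$ is symmetric. The two notions are linked by

$$\int h_\beta(x)h_\gamma(z)\,\mathfrak m(dx,dz)=w_{\beta+[\gamma]}.$$

Here $\beta+[\gamma]$ and $\gamma+[\beta]$ are the same tree, rooted at the two ends of an edge. Reversibility therefore implies root invariance. Conversely, root invariance implies that the compact representation of Theorem 1 is reversible, since the $h_\gamma$ span a dense subspace.

Following [2], a *one-sided test* is a sequence of sets $\mathcal A_d\subset\chi_d^2$ with $\mathbb P_0^{\otimes2}(\mathcal A_d)\to0$ and $\liminf Q(\mathcal A_d)>0$. The mean correlation and the growth rate of $w$ are

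$$s(w)=w_{[\bullet]}=\int\kappa\,d\nu,\qquad\rho(w)=\limsup_{k\to\infty}\Big(\sum_{|\gamma|=k}w_\gamma^2\Big)^{1/k}.$$

**Theorem 2.** *Let $w$ be admissible and root-invariant, and let $s=s(w)$.*

*(a) If $\rho(w)<1$, there is no one-sided test, for any $\lambda$.*

*(b) If $\rho(w)>1$, there is a one-sided test for all $\lambda\ge\lambda_0(w)$.*

*(c) One has $w_\gamma\ge s^{|\gamma|-1}$ for all $\gamma$, and $\rho(w)\ge s^2/\alpha$. The last inequality is an equality only if $w_\gamma=s^{|\gamma|-1}$ for all $\gamma$.*

Part (b) follows from a criterion that involves a single size of trees. It is proved in Appendix B.

**Proposition.** *Let $k\ge2$, and let $(a_\gamma)_{|\gamma|=k}$ be non-negative with $\sum a_\gamma^2=1$. For every $\lambda\ge\lambda_0(k,a)$ there are sets $\mathcal A_d\subset\chi_d^2$, $d\ge d_0$, depending only on $(k,a,\lambda)$, with the following properties.*

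*(i) $\mathcal A_{d_0}$ is finite. A pair belongs to $\mathcal A_{d+1}$ if and only if three distinct children of one root can be matched to three distinct children of the other, with each pair of subtrees in $\mathcal A_d$.*

*(ii) $\mathbb P_0^{\otimes2}(\mathcal A_d)\le\exp(-3^{d-d_0})$.*

*(iii) $Q(\mathcal A_d)\ge2^{-k-2}$ for every reversible $(\nu,K)$ such that*

$$\sum_{|\gamma|=k}a_\gamma\, w_{[\gamma]}\ge100k.\tag{6}$$

*Proof of Theorem 2.* (a) Under $\mathbb P_0^{\otimes2}$ the likelihood ratio has second moment at most $\sum_\gamma w_\gamma^2<\infty$. Hence $Q(\mathcal A_d)^2\le\mathbb P_0^{\otimes2}(\mathcal A_d)\sum_\gamma w_\gamma^2$.

(b) An unrooted tree with $k+1$ vertices has at most $k+1$ rootings, and at least one of them is at a leaf. Therefore

$$\sum_{|\gamma|=k}w_{[\gamma]}^2\ge\frac1{k+1}\sum_{|\beta|=k+1}w_\beta^2.$$

If $\rho>1$, the left side exceeds $(100k)^2$ for some $k\ge2$. Taking $a_\gamma$ proportional to $w_{[\gamma]}$ gives (6), with strict inequality.

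(c) We adapt the entropy argument behind [13]. The case $s=0$ is trivial. For $s>0$, reversibility makes the probability $\tilde\nu=\kappa\nu/s$ stationary for the Markov kernel $K/\kappa$. Define $s_*$ by

$$\ln s_*=\int\ln\kappa\,d\tilde\nu=\frac1s\int\kappa\ln\kappa\,d\nu.$$

By strict convexity, $s_*\ge s$, with equality only if $\kappa=s$ almost everywhere. Jensen's inequality and stationarity give

$$\int\ln Kh_\beta\,d\tilde\nu\ge\ln s_*+\int\ln h_\beta\,d\tilde\nu.$$

By induction, $\int\ln h_\gamma\,d\tilde\nu\ge(|\gamma|-1)\ln s_*$. For $|\gamma|\ge2$ another use of Jensen's inequality gives

$$w_\gamma\ge s\int\frac{h_\gamma}\kappa\,d\tilde\nu\ge s\,s_*^{|\gamma|-2}.$$

Thus $w_\gamma\ge s^{|\gamma|-1}$ and $\rho\ge s_*^2/\alpha$. If $\rho=s^2/\alpha$, then $\kappa=s$ almost everywhere. Since $\nu K\le\nu$, induction then gives $h_\gamma=s^{|\gamma|-1}$ almost everywhere. ∎

### B. Graphs with edge-dependent correlations

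Let $(s_{ij})$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. Independently for each pair $i<j$, the edge $\{i,j\}$ is placed

- in both $G$ and $H$ with probability $\lambda s_{ij}/n$;
- in $G$ only, or in $H$ only, with probability $\lambda(1-s_{ij})/n$ each.

Whatever the matrix, each graph is exactly an ER graph. One observes $G$ and a uniformly relabeled copy of $H$, but not the matrix. The corresponding hidden types are $X=\{1,\dots,n\}$, with $\nu$ uniform and $K(i,\{j\})=s_{ij}/n$. They are reversible.

A natural special case is $s_{ij}=W(x_i,x_j)$ for $i\ne j$. Here $W:[0,1]^2\to[0,1]$ is symmetric and measurable, and the $x_i$ are independent, uniform and unobserved. By the law of large numbers the weights converge in probability to the tree densities

$$w_\gamma=\int\prod_{\{u,v\}\in E(\gamma)}W(x_u,x_v)\prod_v dx_v.$$

We denote their growth rate by $\rho(W)$.

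We say that an algorithm *succeeds with fraction $c$* if it runs in time $n^2(\log n)^{O(1)}$ and, with probability tending to one, matches at least $cn$ vertices correctly and $o(n)$ incorrectly. It may leave vertices unmatched.

**Theorem 3.** *(a) For every $s>\sqrt\alpha$ there are $\lambda_0$ and $c>0$ with the following property. For each fixed $\lambda\ge\lambda_0$, one algorithm, depending only on $(\lambda,s)$, succeeds with fraction $c$ uniformly over all matrices with $n^{-2}\sum_{i,j}s_{ij}\ge s$.*

*(b) If $\rho(W)>1$, there are $\lambda_0$ and $c>0$ such that, for each fixed $\lambda\ge\lambda_0$, an algorithm depending on $(\lambda,W)$ succeeds with fraction $c$.*

*Proof.* Appendix B 3 turns the sets of the Proposition into an algorithm that succeeds with fraction $2^{-k-3}$, uniformly over the matrices that satisfy (6). For (a), take $a_\gamma=A_k^{-1/2}$. By Theorem 2(c), the left side of (6) is at least $s^k\sqrt{A_k}$, which exceeds $100k$ for large $k$. For (b), take $k$ and $a$ as in the proof of Theorem 2(b). Then (6) holds with probability tending to one. ∎

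### C. An example with small mean correlation

Let a hidden fraction $\varepsilon$ of the vertices keep all their edges, and let no other edge be shared. This corresponds to $W(x,y)=\mathbf 1\{\min(x,y)\le\varepsilon\}$, whose mean correlation is less than $2\varepsilon$. Now $w_\gamma$ is the probability that a random vertex set of density $\varepsilon$ covers all the edges of $\gamma$.

Put $J=\lceil2/\varepsilon^2\rceil$. Take a path of $r$ vertices rooted at one end, and attach between $1$ and $J$ leaves to each of its vertices. This gives $J^r$ distinct trees of size at most $(J+1)r$, each with $w_\gamma\ge\varepsilon^r$. Their squared weights add up to at least $2^r$, so

$$\rho(W)\ge2^{1/(J+1)}>1.$$

Partial recovery is therefore efficient at large degree, however small $\varepsilon$ is.

This signal is carried by trees with large degrees. If a tree of size $k$ has at most $m$ offspring per vertex, its vertex covers have at least $(k-1)/(m+1)$ elements, so $w_\gamma\le2^k\varepsilon^{(k-1)/(m+1)}$. The growth rate restricted to such trees is at most $16\varepsilon^{2/(m+1)}$. In the usual model the restriction to $m=3$ changes the growth rate by only a few percent [8]. Here, for any fixed $m$, it can remove almost all of it.

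## V. Conclusions

The spectrum of the noise does not single out the polynomials $g_\gamma$, but positivity does. They diagonalize every coupling that commutes with the noise, and these couplings are exactly the models with hidden types. Among the root-invariant ones, Otter's threshold is the least favorable at large degree.

Several points remain open. We have not treated the critical case $\rho=1$, and our constants $\lambda_0$ and $c$ are not optimized. The negative result for $\rho<1$ concerns trees; we do not prove that the graph problem is computationally hard there. Finally, it would be useful to have one algorithm that reaches the threshold $\rho(W)=1$ without knowing $W$.

## Appendix A: The proof of the classification

Let $M$ be admissible, with coupling $Q$. We encode it by the polynomials

$$P_\gamma(f)=\sqrt{\gamma!}\,\langle\mathcal E_f,Mg_\gamma\rangle=\sum_{|\tau|=|\gamma|}\sqrt{\gamma!/\tau!}\;M_{\tau\gamma}\,f^\tau.$$

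The operator $M$ is diagonal if and only if each $P_\gamma(f)$ is a multiple of $f^\gamma$. We use repeatedly that the joint law of bounded random variables is determined by their moments.

### 1. A cone of densities

The definition of $D_t$ also makes sense for $t>1$, as an unbounded operator. Let $\mathcal C$ be the convex cone of those $\phi$ for which $D_t\phi$ belongs to $\mathcal H$ and is non-negative for every integer $t\ge1$. For $\psi\in\mathcal H$, define a linear form on the polynomials in $(z_\beta)$ by

$$\ell_\psi(z^\gamma)=\sqrt{\gamma!}\,\psi_\gamma.$$

**Lemma 1.** *(a) The cone $\mathcal C$ is stable under admissible operators and under $\phi\mapsto\mathcal E_\phi$. A polynomial in finitely many coordinates that vanishes on $\mathcal C$ is zero.*

*(b) If $\psi\in\mathcal C$, then $\ell_\psi(\Pi^2)\ge0$ for every real polynomial $\Pi$.*

*Proof.* (a) Admissible operators preserve positivity and commute with $D_t$. By (2), $D_t\mathcal E_\phi=\mathcal E_{tD_t\phi}$, and $\mathcal E_f\ge0$ when $f\ge0$. This proves stability.

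We show by induction that the projection of $\mathcal C$ on the first $k$ blocks has non-empty interior. For $k=1$ this holds because $1\in\mathcal C$. Suppose that a linear form $\sum_{|\gamma|\le k+1}c_\gamma\psi_\gamma$ vanishes on $\mathcal C$. Taking $\psi=\mathcal E_\phi$ shows that $\sum c_\gamma\phi^\gamma/\sqrt{\gamma!}$ vanishes on $\mathcal C$. This polynomial involves only the first $k$ blocks, so $c=0$ by induction. The projection on the first $k+1$ blocks is therefore a convex cone that spans the space, and so it has interior points.

(b) Put $\tilde g_\gamma=\sqrt{\gamma!}\,g_\gamma$. We claim that

$$\tilde g_\beta\,\tilde g_\gamma-\tilde g_{\beta+\gamma}\in\bigoplus_{k<|\beta|+|\gamma|-1}\mathcal H_k.\tag{A1}$$

This is trivial on $\chi_0$. Assume it on $\chi_d$, and let $f=\sum u_\beta g_\beta$ and $f'=\sum v_\beta g_\beta$ be finite sums over $\chi_d$. From the definition of $\mathcal E$,

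$$\mathcal E_f\,\mathcal E_{f'}=e^{\langle f,f'\rangle}\,\mathcal E_{f+f'+ff'/\sqrt\lambda}.$$

Give the variables $u_\beta$ and $v_\beta$ the weight $|\beta|$. By induction, each coordinate $(ff')_\beta$ contains only monomials of weight greater than $|\beta|$. On the right side, the coefficient of $\tilde g_\tau$ is thus $(u+v)^\tau/\tau!$, which has weight $|\tau|-1$, plus monomials of larger weight. Extracting the coefficient of $u^\beta v^\gamma$ proves (A1) on $\chi_{d+1}$.

For $\Pi=\sum c_\gamma z^\gamma$, put $\Pi_t=\sum c_\gamma t^{1-|\gamma|}\tilde g_\gamma$. By (A1), $\ell_\psi(\Pi^2)=\lim_{t\to\infty}\langle D_t\psi,\Pi_t^2\rangle\ge0$. ∎

### 2. The degree of the root is conserved

**Lemma 2.** *$M_{\tau\gamma}=0$ unless $\deg\tau=\deg\gamma$.*

*Proof.* Let $r=\deg\gamma\ge1$, let $\phi\in\mathcal C$, and let $j\ge2$ be a power of two. The function $\psi=M^*\mathcal E_{\sqrt j\phi}$ lies in $\mathcal C$. It satisfies $\ell_\psi(1)=1$ and $\ell_\psi(z^\gamma)=P_\gamma(\sqrt j\phi)$. By Lemma 1(b) we may apply the Cauchy–Schwarz inequality to $\ell_\psi$ repeatedly, which gives

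$$|P_\gamma(\sqrt j\phi)|^j\le\ell_\psi(z^{j\gamma})\le\sqrt{(jr)!}\,\|\psi\|\le(jr)^{jr/2}e^{j\|\phi\|^2/2}.$$

Thus $P_\gamma(R\phi)=O(R^r)$ along $R=\sqrt j\to\infty$. The homogeneous parts of $P_\gamma$ of degree greater than $r$ vanish on $\mathcal C$, hence identically. So $M_{\tau\gamma}=0$ if $\deg\tau>\deg\gamma$. The same argument applied to $M^*$ treats the opposite case. ∎

Consider now

$$F_\phi(f)=\langle\mathcal E_\phi,M\mathcal E_f\rangle=\sum_\gamma P_\gamma(\phi)\frac{f^\gamma}{\gamma!}.$$

Lemma 2 and the bound $\|M\|\le1$ give, for all $\phi$, $f$ and $R>0$,

$$F_{R\phi}(f)=F_\phi(Rf),\qquad\Big|\sum_{\deg\gamma=r}P_\gamma(\phi)\frac{f^\gamma}{\gamma!}\Big|\le\frac{(\|\phi\|\,\|f\|)^r}{r!}.\tag{A2}$$

### 3. The response to a large number of subtrees

**Lemma 3.** *For each $\phi\ge0$ in $\mathcal H$ there is a random $\phi'\in\mathcal H$, with $\phi'\ge0$ and $\|\phi'\|\le\|\phi\|$ almost surely, such that*

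$$\mathbb E[\phi'^{\,\gamma}]=P_\gamma(\phi)\quad\text{for all }\gamma.$$

*If $\phi\in\mathcal C$, then $\phi'\in\mathcal C$ almost surely.*

*Proof.* Draw $(N,N')$ from the probability measure $\mathcal E_{R\phi}(N)\,dQ$. For real $\theta\in\mathcal H$ put

$$Y_R(\theta)=\frac1{R\sqrt\lambda}\sum_j\theta(T'_j),\qquad f_R=\sqrt\lambda\,\big(e^{i\theta/(R\sqrt\lambda)}-1\big),$$

where the $T'_j$ are the subtrees at the root of $N'$. By dominated convergence, $Rf_R\to i\theta$ in $L^2$ as $R\to\infty$. By (4) and (A2),

$$\mathbb E\,e^{iY_R(\theta)}=e^{\sqrt\lambda\,\mathbb E_0[f_R]}\,F_\phi(Rf_R)\longrightarrow F_\phi(i\theta).$$

The theorems of Lévy and Kolmogorov give a random sequence $(\phi'_\beta)$ with characteristic function $F_\phi(i\theta)$, for $\theta$ with finitely many non-zero coordinates. This function is entire in these coordinates, so the moments of the sequence are the $P_\gamma(\phi)$.

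By (A2), the $r$-th moment of $\sum\phi'_\beta\theta_\beta$ is at most $(\|\phi\|\|\theta\|)^r$. Letting $r\to\infty$ through even values, for all rational $\theta$, gives $\|\phi'\|\le\|\phi\|$. By continuity, $\mathbb E\,e^{i\langle\phi',\theta\rangle}=F_\phi(i\theta)$ for every $\theta\in\mathcal H$. So $\langle\phi',\mathbf 1_T\rangle$ is the limit in law of $Y_R(\mathbf 1_T)\ge0$. There are countably many functions $\mathbf 1_T$, and hence $\phi'\ge0$ almost surely.

Finally, $P_\gamma(D_t\phi)=t^{|\gamma|-1-\deg\gamma}P_\gamma(\phi)$ by Lemma 2. For $\phi\in\mathcal C$, the coordinates of $D_t\phi'$ thus have the same moments, and so the same law, as those of $(D_t\phi)'$. Therefore $\phi'\in\mathcal C$. ∎

### 4. Blocks of different sizes do not mix

**Lemma 4.** *For each $k$, the polynomial $P_\gamma$ is homogeneous of degree $r_k=\sum_{|\beta|=k}\gamma_\beta$ in the $k$-th block.*

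*Proof.* Each step involves finitely many blocks. Bounded functions are dense in $\mathcal H$, so they project onto the whole sum of these blocks. There is therefore an open coordinate box $U$, centered at the constant function $1$, each point of which is the projection of a function with $0\le\phi\le2$.

Fix $\beta$ of size $k\ge2$, and let $R_j(\phi)=\mathbb E[(\phi'_\beta)^{2j}]$. By Lemma 2, every monomial of this polynomial has $2j$ factors, of total size $2jk$. We show by induction on $j$ that $R_j$ involves only block $k$. This is true for $R_0=1$. If it is true for $R_j$, then on $U$

$$0\le R_{j+1}\le4R_j\le C\|\phi_{(k)}\|^{2j}.$$

Split $R_{j+1}$ according to its degree in block $k$, and scale this block towards zero. The parts of degree less than $2j$ must vanish, and the part of degree $2j$ is non-negative on $U$.

Each monomial of degree $2j$ in block $k$ has two other factors. Their sizes differ from $k$ and add up to $2k$, so exactly one of them exceeds $k$. This part therefore changes sign when all blocks of size greater than $k$ change sign. That operation preserves $U$, so this part vanishes. There is no part of degree $2j+1$, because the remaining factor would have size $k$. This completes the induction.

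Hölder's inequality now gives $|P_\gamma(\phi)|\le C\prod_{k\ge2}\|\phi_{(k)}\|^{r_k}$ on $U$. Hence every monomial of $P_\gamma$ has degree $r'_k\ge r_k$ in block $k$, for all $k\ge2$. Conservation of size and of degree gives $\sum_k(k-1)r'_k=\sum_k(k-1)r_k$ and $\sum_kr'_k=\sum_kr_k$. So $r'_k=r_k$ for all $k$. ∎

Lemma 4 lets us define a response to inputs that need not be non-negative. Let $y$ be any vector in finitely many blocks, with $y_\bullet=1$. For small $\varepsilon>0$, the vector $1+\varepsilon(y-1)$ is the projection of some $\phi\ge0$. Put $y'_\bullet=\phi'_\bullet$, and $y'_{(k)}=\phi'_{(k)}/\varepsilon$ in the other blocks under consideration. The vector $y'$ is bounded and has moments $P_\gamma(y)$. It has two properties.

**(R1)** For any set $I$ of sizes, the law of the blocks of $y'$ in $I$ depends only on the blocks of $y$ in $I$. It is also the law of the same blocks of $\phi'$, for any $\phi\ge0$ that agrees with $y$ in $I$.

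**(R2)** $\|y'_{(k)}\|\le\|y_{(k)}\|$ almost surely.

Property (R1) follows from Lemma 4 by comparing moments. For (R2), take $\theta\in\mathcal H_k$. Lemma 4 and (A2), applied with $\phi=y_{(k)}$, bound the $r$-th moment of $\langle y',\theta\rangle$ by $(\|y_{(k)}\|\|\theta\|)^r$.

### 5. Large blocks determine small ones

**Lemma 5.** *Let $\phi\in\mathcal C$, $\gamma\ne\bullet$ and $k_0\ge1$. Then $\phi'_\gamma$ is a limit in $L^1$ of finite linear combinations of the $\phi'_\tau$ with $|\tau|>k_0$.*

*Proof.* Write $z^\gamma=z_\beta\Pi$ with $\Pi$ a monomial, and put $\bar\ell=\mathbb E\,\ell_{\phi'}$. By Lemmas 1 and 3, the sequence $\bar\ell(z_\beta^j)$ is positive semidefinite and is bounded in modulus by $\sqrt{j!}\,\|\phi\|$. By Hamburger's theorem it is the moment sequence of a finite measure $\mu$ on $\mathbb R$. The bound shows that $\mu$ has exponential moments.

Polynomials are therefore dense in $L^2(x^{2k_0}\mu)$, a space that contains $x^{1-k_0}$. So there are polynomials $q$, divisible by $x^{k_0}$, for which $\int(x-q)^2d\mu$ is arbitrarily small. The Cauchy–Schwarz inequality, first for $\ell_{\phi'}$ and then for the expectation, gives

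$$\mathbb E\,\big|\ell_{\phi'}(z^\gamma)-\ell_{\phi'}(q(z_\beta)\Pi)\big|\le\bar\ell(\Pi^2)^{1/2}\Big(\int(x-q)^2d\mu\Big)^{1/2}.$$

All the monomials of $q(z_\beta)\Pi$ correspond to trees of size greater than $k_0$. ∎

### 6. The response is linear

We now present several inputs at once, in disjoint sets of blocks. The argument is analogous to the one by which correlations that can be shared among many parties are shown to admit hidden variables [16].

**Lemma 6.** *There is a random operator $B$, which almost surely has norm at most one, preserves each $\mathcal H_k$ and preserves positivity, such that*

$$P_\gamma(f)=\mathbb E[(Bf)^\gamma]\quad\text{for all }\gamma\text{ and }f.\tag{A3}$$

*Proof.* Let $\phi^1,\phi^2,\dots$ be dense in $\{\phi\in\mathcal C:\phi_\bullet=1\}$. Fix $J\ge2$, and call *low* the blocks $2,\dots,J$. Applying Lemma 5 successively, choose disjoint finite sets $I_1,\dots,I_J$ of sizes greater than $J$ with the following property. For each $j\le J$, the low part of $(\phi^j)'$ is within $1/J$, in $L^1$, of a function of its blocks in $I_j$.

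For a low vector $v$, consider the input

$$y=1+v+\sum_{j\le J}\sum_{k\in I_j}\phi^j_{(k)}.$$

Let $v'$ be the low part of its response. Let $\Omega$ consist of $y'_\bullet$ and of the blocks of $y'$ in $\bigcup_jI_j$. By (R1), the law of $\Omega$ does not depend on $v$.

By Lemma 4, $\mathbb E[v'_{(k)}\Theta(\Omega)]$ is a linear function of $v_{(k)}$, for every polynomial $\Theta$ and every low $k$. As $\Omega$ is bounded, polynomials are dense in $L^2$ of its law. It follows that

$$\mathbb E[v'\mid\Omega]=B_J(\Omega)\,v,$$

where $B_J$ is a block-diagonal matrix that does not depend on $v$. Extend it by $B_J1=y'_\bullet\,1$, and by zero on the blocks beyond $J$. By (R2), $\|B_J\|\le1$ almost surely.

Now let $v$ be the low part of $\phi^j$, with $j\le J$. By (R1), $v'$ is within $1/J$ in $L^1$ of a function of $\Omega$. Hence $\mathbb E\|v'-B_Jv\|\le2/J$. Moreover, $(y'_\bullet,v')$ has the law of the first $J$ blocks of $(\phi^j)'$. All these vectors have norm at most $\|\phi^j\|$. For fixed $j$ and $\gamma$ we conclude that

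$$\mathbb E[(B_J\phi^j)^\gamma]\longrightarrow P_\gamma(\phi^j)\qquad(J\to\infty).$$

The block-diagonal contractions form a compact product of finite-dimensional balls. Let $B$ be a subsequential limit in law of $B_J$. Then (A3) holds at each $\phi^j$. It extends to $\mathcal C$ by continuity and homogeneity, and to all $f$ by Lemma 1(a).

For $\phi\ge0$, the bounded vectors $B\phi$ and $\phi'$ have the same moments, so $B\phi\ge0$ almost surely. Applying this to a countable dense set of non-negative functions shows that $B$ preserves positivity. ∎

### 7. End of the proof

The operator $B$ is a multiple of an admissible operator, with factor $b=\langle1,B1\rangle\in[0,1]$. This is clear if $b>0$. If $b=0$, then for $\phi\ge0$ the function $B\phi$ is non-negative with mean zero, so $B=0$.

Suppose that all admissible operators are diagonal on the first $k$ blocks, as is the case for $k=1$. Put $\xi_\beta=\langle g_\beta,Bg_\beta\rangle$. If $|\gamma|=k+1$, its subtrees have size at most $k$, and (A3) gives $P_\gamma(f)=\mathbb E[\xi^\gamma]\,f^\gamma$. By induction, every admissible operator is diagonal, with $w_\gamma=\mathbb E[\xi^\gamma]$.

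Let $X$ be the set of $x\in[-1,1]^\chi$ for which the operator $g_\gamma\mapsto x_\gamma g_\gamma$ preserves positivity. It is closed in the product topology, hence compact, and $\xi\in X$ almost surely. Each $x\in X$ is a non-negative multiple of a sequence of admissible weights. The previous paragraph therefore provides a measure $K(x,\cdot)$ on $X$ with

$$\int K(x,dz)\,z^\gamma=x_\gamma\qquad\text{for all }\gamma.$$

Its mass is $x_\bullet\le1$. The monomials span a dense subspace of $C(X)$, so this measure is unique and depends continuously on $x$. Thus $K$ is a sub-Markov kernel. By induction, (5) gives $h_\gamma(x)=x^\gamma$. The choice $\nu=K(w,\cdot)$ completes the proof of Theorem 1. ∎

## Appendix B: The tests and the alignment algorithm

### 1. Two moment estimates

Describe $N\in\chi_{d+1}$ by the numbers $N_T$ of its subtrees equal to $T\in\chi_d$, and put $\bar N_T=N_T-\lambda p(T)$. Let $\Phi$ be a function on $\chi_d^2$ that is bounded, or a finite combination of products of tree polynomials. Define

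$$Z_\Phi=\frac1\lambda\sum_{T,T'}\Phi(T,T')\,\bar N_T\bar N'_{T'}.$$

Let $q_x=\int K(x,dz)\,Q_z$, viewed as a measure on $\chi_d^2$. Both its marginals equal $\kappa(x)p\le p$. Under $Q_x$, the counts $N_T$ and $N'_{T'}$ share one Poisson variable, of mean $\lambda q_x(T,T')$. Expanding moments in cumulants gives $\mathbb E_xZ_\Phi=q_x(\Phi)$ and

$$\operatorname{Var}_xZ_\Phi=p^{\otimes2}(\Phi^2)+\sum_{T,T',U,U'}q_x(T,U')\,q_x(U,T')\,\Phi(T,T')\Phi(U,U')+\frac{q_x(\Phi^2)}\lambda.$$

By Cauchy–Schwarz and the bound on the marginals, the middle term is at most $p^{\otimes2}(\Phi^2)$. Hence

$$\mathbb E_xZ_\Phi=q_x(\Phi),\qquad\operatorname{Var}_xZ_\Phi\le2p^{\otimes2}(\Phi^2)+q_x(\Phi^2)/\lambda.\tag{B1}$$

Next let $\Phi=\mathbf 1_{\mathcal A}$, $\sigma=p^{\otimes2}(\mathcal A)$ and $\lambda\ge1$. For independent trees we claim that

$$\mathbb E\,Z_\Phi^4\le9\sigma^2+7\sigma/\lambda.\tag{B2}$$

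Put $f(T)=\lambda^{-1/2}\sum_{T'}\Phi(T,T')\bar N'_{T'}$. Then $\mathbb E[Z_\Phi^4\mid N']=3p(f^2)^2+p(f^4)/\lambda$. With $b_{TU}=\sum_{T'}p(T')\Phi(T,T')\Phi(U,T')$,

$$\mathbb E[f(T)^2f(U)^2]=b_{TT}b_{UU}+2b_{TU}^2+b_{TU}/\lambda.$$

Now $b_{TU}\le\min(b_{TT},b_{UU})\le1$ and $\sum_Tp(T)b_{TT}=\sigma$. So $\mathbb E[p(f^2)^2]\le3\sigma^2+\sigma/\lambda$ and $\mathbb E[p(f^4)]\le4\sigma$, which proves (B2).

### 2. The proof of the Proposition

Put $\delta=2^{-k}$ and $\eta=2^{-17}\delta^4$. We take $\lambda\ge1/\eta$ throughout.

*Two sets of types that support each other.* Let $(\nu,K)$ be reversible and satisfy (6). Put $u=\sum a_\gamma Kh_\gamma$. Then $\int u\,d\nu\ge100k$ and $0\le u\le\sqrt{A_k}\,\kappa\le2^k\kappa$. The set $S_0=\{u\ge50k\}$ therefore satisfies

$$\mathfrak m(S_0\times X)=\int_{S_0}\kappa\,d\nu\ge50k\,\delta\ge3\delta.$$

Let $S'_0=X$, and define

$$S_{j+1}=\{x\in S_j:K(x,S'_j)\ge\delta\},\qquad S'_{j+1}=\{x\in S'_j:K(x,S_j)\ge\delta\}.$$

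By the symmetry of $\mathfrak m$, one step lowers $\mathfrak m(S_j\times S'_j)$ by at most $\delta\nu(S_j\setminus S_{j+1})+\delta\nu(S'_j\setminus S'_{j+1})$. The total loss is at most $2\delta$. The intersections $S=\bigcap S_j$ and $S'=\bigcap S'_j$ thus satisfy

$$\nu(S),\nu(S')\ge\delta,\qquad K(\cdot,S')\ge\delta\ \text{ on }S,\qquad K(\cdot,S)\ge\delta\ \text{ on }S'.$$

Say that $\mathcal A$ has *power* $c$ if $Q_x(\mathcal A)\ge c$ for all $x\in S$, or for all $x\in S'$. In that case $Q(\mathcal A)\ge c\delta$, and $q_x(\mathcal A)\ge c\delta$ for all $x$ in the other set. The tests below do not depend on $(\nu,K)$.

*A first test.* Take $\Phi=\sum a_\gamma\,g_\gamma\otimes g_\gamma$ and $\mathcal A=\{Z_\Phi\ge25k\}$. The exponential formula gives

$$\mathbb E_0\prod_{j=1}^4\mathcal E_{f_j}=\exp\sum_{I\subset\{1,2,3,4\},\,|I|\ge2}\lambda^{1-|I|/2}\,\mathbb E_0\prod_{j\in I}f_j.$$

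By induction on the depth, the mixed moments of order at most four of the tree polynomials are polynomials in $\lambda^{-1/2}$. So $q_x(\Phi^2)\le(\sum a_\gamma\|g_\gamma\|_4^2)^2$ is bounded uniformly in $\lambda\ge1$ and in the kernel. For large $\lambda$, (B1) shows that $Z_\Phi$ has mean $u(x)$ and variance at most $3$. Since $u\ge50k$ on $S$, Chebyshev's inequality shows that $\mathcal A$ has power $1/2$.

We can write $Z_\Phi=\sum a_\gamma y_\gamma y'_\gamma$, with $y_\gamma=\lambda^{-1/2}\sum_Tg_\gamma(T)\bar N_T$. For independent trees, the central limit theorem for Poisson sums applies, thanks to the bounded fourth moments. The $y_\gamma$ and $y'_\gamma$ converge to independent standard Gaussians as $\lambda\to\infty$. The limit variable $Z$ satisfies

$$\mathbb E\,e^{Z/2}=\prod_\gamma(1-a_\gamma^2/4)^{-1/2}\le\sqrt{4/3}.$$

For $k\ge2$ we have $\sqrt{4/3}\,e^{-25k/2}<\eta$. Hence $\mathbb P_0^{\otimes2}(\mathcal A)\le\eta$ for all large $\lambda$. These requirements define $\lambda_0(k,a)$.

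*Halving the error.* Suppose that $\mathcal A$ has power $1/2$ and probability $\sigma\le\eta$ for independent trees. At the next depth put $\mathcal A'=\{Z_{\mathbf 1_{\mathcal A}}\ge\delta/8\}$. For $x$ in the other set of types, (B1) gives

$$Q_x(\mathcal A'^{\,c})\le64\delta^{-2}(2\sigma+1/\lambda)\le1/2.$$

By (B2),

$$\mathbb P_0^{\otimes2}(\mathcal A')\le8^4\delta^{-4}(9\sigma+7/\lambda)\,\sigma\le\sigma/2.$$

We repeat this step until $\lambda^3\sigma\le1/e$, and call the depth reached $d_0$. We then keep only the pairs in which both trees have size below a large constant. The marginals of $Q_x$ are $\mathbb P_0$, so the constant can be chosen independently of the kernel, with a loss of power at most $1/4$. This gives a finite set $\mathcal A_{d_0}$ of power $1/4$.

*The final recursion.* Define $\mathcal A_{d+1}$ by rule (i), and let $\sigma_d=\mathbb P_0^{\otimes2}(\mathcal A_d)$. Counting triples of distinct children in the two trees gives $\sigma_{d+1}\le\lambda^6\sigma_d^3$. Thus $\lambda^3\sigma_{d+1}\le(\lambda^3\sigma_d)^3$, which proves (ii).

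Suppose that $\mathcal A_d$ has power $1/4$, and let $x$ be in the other set of types. The number of common children whose pair of subtrees lies in $\mathcal A_d$ is Poisson, with mean at least $\lambda\delta/4\ge2^{15}$. It is at least three with probability more than $1/4$. So every $\mathcal A_d$ has power $1/4$, which proves (iii). ∎

### 3. From trees to graphs

Fix $\lambda\ge\lambda_0$. Put $d=d_0+\lceil\log_3(2\ln n)\rceil$ and $r=\lambda^{d+2}\ln n$. Then $\sigma_d\le n^{-2}$ and $r=(\log n)^{O(1)}$.

The algorithm *accepts* a pair $(i,i')$ if the two neighborhoods of radius $d+1$ are trees with at most $r$ vertices that form a pair of $\mathcal A_{d+1}$. It assigns to $i$ an accepted partner, if there is one. By (i), each decision takes a time polynomial in $r$. The total time is $n^2(\log n)^{O(1)}$. For the analysis we may assume that the hidden permutation is the identity. All the estimates below are uniform in the matrix $(s_{ij})$.

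*Correct pairs.* Explore $G\cup H$ from two distinct vertices up to distance $3d+4$. Compare this with two independent branching processes, in which a vertex of type $i$ has independent Poisson numbers of children of type $j$. The mean is $\lambda s_{ij}/n$ for common edges, and $\lambda(1-s_{ij})/n$ for each kind of private edge.

The expected population is $(\log n)^{O(1)}$, so the population is at most $n^{1/4}$ with probability $1-o(1)$. Replacing the edge variables by Poisson variables costs $O(1/n)$ in total variation per explored vertex. A type is repeated among the first $n^{1/4}$ vertices with probability $O(n^{-1/2})$. The exploration and the branching processes can therefore be coupled with error $o(1)$.

In the branching process started at $i$, the pair of neighborhoods has law $Q_i$. Each has expected size at most $\lambda^{d+2}$, so the cutoff $r$ is exceeded with probability $o(1)$. Thus $(i,i)$ is accepted with probability $Q_i(\mathcal A_{d+1})+o(1)$, and these events have pairwise covariances $o(1)$. Under (6), property (iii) and Chebyshev's inequality show that, with probability tending to one, at least $(2^{-k-2}-o(1))n$ correct pairs are accepted.

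*Incorrect pairs.* We use the dangling tree argument of [1,2]. By the coupling above, the ball of radius $3(d+1)$ around a given $i$ in $G\cup H$ is a tree with probability $1-o(1)$. Suppose that it is a tree, and that $(i,i')$ is accepted with $i'\ne i$. We claim that one of the three pairs of subtrees given by (i) consists of vertex-disjoint trees that avoid $i$ and $i'$.

This is clear if the two neighborhoods are disjoint. Otherwise both lie in the ball. At most one pair uses the first step of the path from $i$ to $i'$, and at most one uses the first step of the path from $i'$ to $i$. Any remaining pair has the required property.

We bound the expected number of such disjoint pairs. Let $\iota(T)$ be the number of vertices of $T\in\chi_d$ at depth less than $d$, so that

$$p(T)=\lambda^{|T|-1}e^{-\lambda\iota(T)}/|\mathrm{Aut}\,T|.$$

Fix $(T,T')\in\mathcal A_d$ with sizes at most $r$. There are at most $n^{|T|+|T'|}/(|\mathrm{Aut}\,T|\,|\mathrm{Aut}\,T'|)$ ways of placing disjoint copies. For a placement to occur as a pair of subtrees, two conditions are necessary.

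- The $|T|+|T'|$ edges of the copies, including those joining them to $i$ and $i'$, are present in their respective graphs.
- The vertices of depth less than $d$ have, in their respective graphs, no edge to the vertices outside the two copies and $\{i,i'\}$. There are at least $n-2r-2$ such outside vertices.

These conditions concern distinct pairs of vertices, so they are independent. Each involves only one of the two graphs, so its probability does not depend on $(s_{ij})$. Their joint probability is at most

$$(\lambda/n)^{|T|+|T'|}\,e^{-\lambda(\iota(T)+\iota(T'))}\,\big(1+O(r^2/n)\big).$$

Summing over the placements and over $\mathcal A_d$ gives at most $(1+o(1))\lambda^2\sigma_d$. Summing over $i'$ gives $O(1/n)$.

A given vertex therefore has an incorrect accepted partner with probability $o(1)$. By Markov's inequality there are $o(n)$ such vertices with probability tending to one. Under (6), the algorithm thus succeeds with fraction $2^{-k-3}$. ∎
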